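\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\sn}[1]{\|#1\|_{\circ}}

\title{Minimum Volume Topic Modeling at a Finite Hinge Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum volume topic modeling identifies the topics when the fitted simplex must enclose every document and the documents are sufficiently scattered. Its algorithm, however, replaces enclosure by a hinge loss of weight $\mu$, and a sample from Latent Dirichlet Allocation (LDA) is almost surely not sufficiently scattered. We prove identifiability for the hinge objective itself, under a weaker condition. For a sufficiently scattered corpus with $K$ topics, recovery is exact for every $\mu\ge 2(K-1)$, and this constant is optimal. For $M$ documents from LDA with any symmetric prior and any $\mu\ge 16(K-1)/(3M)$, the population objective is minimized only by the topic simplex shrunk about its centroid by an explicit factor. At a fixed value of $\mu M$, undoing the shrinkage gives error $O(M^{-1/2}+N^{-1}+\varepsilon)$ when the documents have length $N$ and a fraction $\varepsilon$ of them is corrupted. The main tool is an extremal inequality for signed sums of gamma variables.
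\end{abstract}

\section{Introduction}

In Latent Dirichlet Allocation (LDA) \citep{blei,pritchard}, the expected word frequencies of a document form a point of a simplex whose vertices are the topics. Geometric methods estimate this simplex directly. \citet{gdm} cluster the documents and push the cluster centers outward, and \citet{vlad} analyze a whitened version of that procedure. \citet{jang} proposed minimum volume topic modeling (MVTM), which looks for the smallest simplex around the corpus. Their main result, Proposition 3.1 of that paper, is that this simplex is the true one under the sufficiently scattered condition.

The same criterion is standard in hyperspectral unmixing. Since exact enclosure is sensitive to noise, the SISAL method of \citet{sisal} charges a hinge loss for points left outside, and the MVTM algorithm does the same. \citet{revisited} gave SISAL a probabilistic interpretation and a stationarity guarantee, and noted that its weight is usually tuned by hand. \citet{jang} leave open both the choice of this weight and the convergence of the estimator in the number and length of the documents. For other soft penalties and uniformly distributed data, \citet{najafi} and \citet{li} bound the error in total variation. To our knowledge, the global minimizers of the hinge objective at an explicit finite weight have not been determined.

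The identifiability theory comes from nonnegative matrix factorization. \citet{fu} and \citet{lin} proved uniqueness of the smallest enclosing simplex for sufficiently scattered data, and \citet{huang} brought the condition to topic models. \citet{chen} proved identifiability for general vocabularies, with a finite-sample bound for a related likelihood estimator. \citet{barbarino} proved robustness to uniformly small noise under an expanded condition. All of these results rely on documents on or very near the faces of the topic simplex. A Dirichlet sample has none on the faces, and few near them when the topics are well mixed.

\subsection{Contribution}

We determine all global minimizers of the hinge objective under a new condition, which we call $\lambda$-scattering (Proposition~\ref{prop:main}). The results that follow from it are these.
\begin{enumerate}
\item A sufficiently scattered corpus is the case $\lambda=1$. The known identifiability theorem, which has $\mu=\infty$, holds for all $\mu\ge2(K-1)$, and no smaller constant works (Proposition~\ref{prop:ssc}).
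\item Every symmetric Dirichlet law satisfies the condition, even when each facet of the fitted simplex cuts off $3/8$ of the documents (Proposition~\ref{prop:dir}). This is our main technical result. It gives one range of $\mu$ that is valid for all concentration parameters and all topic matrices of full rank. The fraction $3/8$ cannot be raised above $7/16$ (Proposition~\ref{prop:limits}).
\item After an explicit dilation, the MVTM estimator has error $O(M^{-1/2}+N^{-1}+\varepsilon)$ (Proposition~\ref{prop:rate}).
\end{enumerate}
For symmetric priors, the last two items answer the two open questions above.

\subsection{Notation}

There are $M$ documents, $V$ words and $K\ge3$ topics. The topic matrix $\beta\in\R^{K\times V}$ is row-stochastic and has rank $K$. Document $j$ has a row vector $\theta^{(j)}$ of topic proportions and a row vector $w^{(j)}$ of word frequencies. These are the rows of $\Theta$ and $W$. In the LDA model with parameter $\alpha>0$, independently for each $j$,
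\begin{enumerate}
\item $\theta^{(j)}$ is drawn from $\Dir(\alpha):=\Dir(\alpha,\dots,\alpha)$;
\item $w^{(j)}$ is the empirical distribution of $N$ independent words with law $\theta^{(j)}\beta$.
\end{enumerate}
We write $x_\pm=\max(\pm x,0)$, $\|X\|_h=\sum_{i,j}(X_{ij})_-$ and $\E[X;A]=\E[X\,\ind_A]$. Unmarked norms are Euclidean or Frobenius, $e_k$ is a standard basis vector, and $\Pi$ is a permutation matrix. For a column $z\in\R^K$, put
\[
\bar z=\frac{\one^Tz}{K},\qquad \sn{z}=\frac{\|z-\bar z\one\|}{\sqrt{K(K-1)}},\qquad\text{so that }\sn{e_k}=\frac1K .
\]

\section{Proposed Approach}

Let $\bar w$ be the mean document, and let $E\in\R^{V\times(K-1)}$ hold the leading orthonormal eigenvectors of the sample covariance matrix. We represent a word distribution $w$ by the homogeneous coordinates $\widetilde w=((w-\bar w)E,\,1)$. In these coordinates the hinge objective of \citet{jang} is
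\begin{equation}\label{eq:mvtm}
\min_{\gamma\in\R^{K\times K}}\ -\log\det(\gamma\gamma^T)+\mu\|\widetilde W\gamma\|_h\qquad\text{s.t. }\gamma\one=e_K .
\end{equation}
The constraint makes each row of the fitted proportions $\widetilde W\gamma$ sum to one. The fitted topics are the rows of $\beta(\gamma)=\gamma^{-1}[E,\bar w^T]^T$. The value $\mu=\infty$ stands for the constraint $\widetilde W\gamma\ge0$. Jang and Hero also require $\sigma_{\min}(\gamma)\ge R^{-1}$. We find the minimizers without this requirement, so it has no effect when $R$ is large enough to admit them.

\subsection{Topic Estimation}

Suppose first that $W=\Theta\beta$ with $\Theta$ of rank $K$. The matrix $\widetilde\beta$ of projected topics is then invertible. With $Z=\widetilde\beta\gamma$ we have $\widetilde W\gamma=\Theta Z$ and $\beta(\gamma)=Z^{-1}\beta$. Up to a factor of two and an additive constant, \eqref{eq:mvtm} becomes
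\begin{equation}\label{eq:F}
\min_{Z\one=\one}\ F(Z)=-\log|\det Z|+(K-1)\nu\sum_{k=1}^Kh(Ze_k),\qquad \nu=\frac{\mu M}{2(K-1)},
\end{equation}
where $h(z)=\E(\theta z)_-$ and $\theta$ is a uniformly chosen row of $\Theta$. We study \eqref{eq:F} for an arbitrary law of $\theta$ on the simplex. The law $\Dir(\alpha)$ gives the population objective of LDA.

For $0<\lambda\le1$ and $t=(1-\lambda)/K$, define
\[
Z_\lambda=\lambda^{-1}(I-t\one\one^T),\qquad Z_\lambda^{-1}=\lambda I+t\one\one^T .
\]
The rows of $Z_\lambda^{-1}\beta$ are the topics shrunk toward their centroid by the factor $\lambda$. Given a solution $\widehat\gamma$ of \eqref{eq:mvtm}, our estimate is
\begin{equation}\label{eq:est}
\widehat\beta=Z_\lambda\,\beta(\widehat\gamma),
\end{equation}
with $\lambda$ specified below. Dilation about the centroid is the correction that \citet{gdm} and \citet{vlad} apply to cluster centers.

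\section{Minimum Volume Topic Modeling with the Hinge Loss}

\subsection{Identifiability}

We begin with a form of the classical isoperimetric inequality for simplices. It takes the place of Hadamard's inequality in the earlier proofs.

\begin{lemma}\label{lem:vol}
If $Z\one=\one$, then $|\det Z|\le\big(\sum_k\sn{Ze_k}\big)^{K-1}$.
\end{lemma}

\begin{proof}
Let $U=(I-\one\one^T/K)Z$. Then $U\one=0$, and $\det Z$ is the determinant of $U$ on $\one^\perp$. Let $O$ be the orthogonal polar factor of $U$ on $\one^\perp$, extended by $O\one=0$. Since $\|Oe_k\|=\sqrt{(K-1)/K}$, the arithmetic-geometric mean inequality for singular values gives
\[
|\det Z|^{1/(K-1)}\le\frac{\operatorname{tr}(O^TU)}{K-1}=\sum_k\frac{\langle Oe_k,Ue_k\rangle}{K-1}\le\sum_k\sn{Ze_k}.\qedhere
\]
\end{proof}

\noindent\textbf{Assumption 1} (\emph{$\lambda$-scattered condition}). Let $0<\lambda\le1$ and $t=(1-\lambda)/K$. There are constants $a,p>0$ such that
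\[
\Psi(z):=h(z)+p\bar z-a\sn{z}\ge0\qquad\text{for all }z\in\R^K,
\]
with equality exactly at the vectors $c(e_k-t\one)$, where $c\ge0$ and $1\le k\le K$.

\medskip
For intuition, consider the averages of all subpopulations of mass $p$. They form the zonoid trimmed region of \citet{koshevoy}. The assumption asks this region to contain a centered ball that touches its boundary only in the $K$ facet directions. \citet{hu} use a related condition, a ball inside a zonotope, for $\ell_1$ dictionary learning.

\begin{proposition}\label{prop:main}
Under Assumption 1 with $\nu=\lambda/a$, every feasible $Z$ satisfies
\begin{equation}\label{eq:gap}
F(Z)-F(Z_\lambda)\ge(K-1)\nu\sum_k\Psi(Ze_k),
\end{equation}
and the minimizers of $F$ are exactly the matrices $Z_\lambda\Pi$. Thus \eqref{eq:est} returns $\beta$ up to a permutation of its rows. If $\lambda=1$, the minimizers are the same for every $\nu\in[1/a,\infty]$.
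\end{proposition}

\begin{proof}
Put $r=\sum_k\sn{Ze_k}$. The column means of $Z$ sum to one, so
\begin{equation}\label{eq:split}
F(Z)=-\log|\det Z|+(K-1)(\lambda r-\nu p)+(K-1)\nu\sum_k\Psi(Ze_k).
\end{equation}
By Lemma~\ref{lem:vol}, the first two terms together are at least $(K-1)(\lambda r-\log r-\nu p)$, which is smallest at $r=1/\lambda$. At $Z_\lambda$ we have $r=1/\lambda$, $\det Z_\lambda=r^{K-1}$ and $\Psi(Z_\lambda e_k)=0$. This proves \eqref{eq:gap}.

A minimizer therefore has columns $c_k(e_{\pi(k)}-t\one)$. Invertibility makes $\pi$ a permutation, and $Z\one=\one$ forces every $c_k$ to equal $1/\lambda$. Conversely, $F$ is invariant under column permutations. The statement about \eqref{eq:est} follows because $Z_\lambda$ commutes with $\Pi$. When $\lambda=1$, increasing $\nu$ adds a nonnegative term that vanishes at all permutation matrices.
\end{proof}

\noindent\textbf{Assumption 2} (\emph{sufficiently scattered condition}; \citealp{fu,huang}). If $\Theta z\ge0$, then $\|z\|\le\one^Tz$, with equality only when $z=ce_k$ for some $k$ and $c\ge0$.

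\medskip
\citet{jang} state this condition for $\beta$. It must be placed on $\Theta$, as in \citet{chen}. Indeed, if all entries of $\Theta$ are positive, a slightly shrunken topic simplex still encloses the corpus, whatever $\beta$ is. With this correction, their theorem is the case $\mu=\infty$ of the next result.

\begin{proposition}\label{prop:ssc}
Assumption 2 implies Assumption 1 with $\lambda=1$ and $a=p=1/M$. Hence, if $W=\Theta\beta$ and $\mu\ge2(K-1)$, every solution of \eqref{eq:mvtm} has $\beta(\widehat\gamma)=\Pi\beta$ for some $\Pi$. For each $0<\mu<2(K-1)$, this conclusion fails for some corpus satisfying Assumption 2.
\end{proposition}

\begin{proof}
Assumption 2 gives $\Theta$ rank $K$, as one sees by applying it to $\pm z$ in the kernel. The inequality $\|z\|\le\one^Tz$ is equivalent to $\sn z\le\bar z$. Let $\ell(z)=\min_j\theta^{(j)}z$. Applying the assumption to $z-\ell(z)\one$ gives the second inequality in
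\begin{equation}\label{eq:ssc}
Mh(z)\ge-\ell(z)\ge\sn z-\bar z .
\end{equation}
That inequality is strict unless $z=ce_k+\ell(z)\one$ with $c\ge0$. It also shows that $\ell(e_k)=0$.

At least two documents attain the minimum $\ell(e_k)$. Otherwise $\ell$ would be linear near $e_k$, and the convex function $\sn\cdot$ would lie below a linear function there and touch it at $e_k$. It would then be linear near $e_k$, which is false for $K\ge3$. So for $z=ce_k+\ell(z)\one$ we have $Mh(z)\ge2\ell(z)_-$, and equality throughout \eqref{eq:ssc} forces $\ell(z)=0$. Equality does hold at $ce_k$. This proves Assumption 1, and $\nu\ge M$ means $\mu\ge2(K-1)$.

For the last claim, choose $1/(K-1)<q<\min(1,2/\mu)$ and a small $u>0$. Take the $K+1$ proportion vectors
\[
e_1,\ e_3,\dots,e_K,\qquad ue_1+(1-u)e_2,\qquad qe_2+\frac{1-q}{K-2}\sum_{k\ge3}e_k .
\]
Assumption 2 is clear for $z\ge0$. Any other $z$ with $\Theta z\ge0$ can be scaled so that $z_2=-1$, and its other coordinates are nonnegative. Then $z_1\ge(1-u)/u$ and $S:=\sum_{k\ge3}z_k\ge q(K-2)/(1-q)>1$. For small $u$ it follows that $\one^Tz>0$ and
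\[
(\one^Tz)^2-\|z\|^2\ge2\big((z_1-1)(S-1)-1\big)>0 .
\]
So Assumption 2 holds. Now move from $Z=I$ by changing the first two columns to $e_1-\epsilon e_2$ and $(1+\epsilon)e_2$. For small $\epsilon>0$, the objective \eqref{eq:mvtm} changes by $-2\log(1+\epsilon)+\mu q\epsilon<0$.
\end{proof}

\subsection{Choice of the Hinge Parameter}

From now on $\theta\sim\Dir(\alpha)$. Let $g$ be the density of $\theta_1\sim\mathrm{Beta}(\alpha,(K-1)\alpha)$. For $0<t<1/K$, define
\[
p(t)=\Prob(\theta_1<t),\qquad a(t)=\E[1-K\theta_1;\,\theta_1<t]=\frac{t(1-t)g(t)}{\alpha}.
\]
The function $a$ increases from zero. Hence each $\nu>0$ determines a unique $t\in(0,1/K)$, and a shrinkage factor $\lambda$, through
\begin{equation}\label{eq:cal}
\lambda=1-Kt=\nu\,a(t).
\end{equation}
Finally, let $p_\alpha=\Prob\big(\mathrm{Beta}(\alpha,\alpha)<2\alpha/(4\alpha+1)\big)<1/2$.

\begin{proposition}\label{prop:dir}
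Let $K\ge3$ and $\alpha>0$. If $0<t<1/K$ and $p(t)\le p_\alpha$, then $\Dir(\alpha)$ is $(1-Kt)$-scattered with constants $a(t)$ and $p(t)$. Moreover, $p_\alpha>3/8$. In particular, for every finite $\nu\ge8/3$, that is,
\[
\mu\ge\frac{16(K-1)}{3M},
\]
the minimizers of the population objective are exactly the matrices $Z_\lambda\Pi$, with $\lambda$ given by \eqref{eq:cal}.
\end{proposition}

For example, $K=3$, $\alpha=1$ and $\mu=12/M$ give $\lambda\approx0.60$. Each fitted facet then cuts off about a quarter of the documents.

The proof differentiates with respect to the coefficients of a gamma sum, which adds exponential terms to the sum. This device is used by \citet{bock} and \citet{szekely} for tail probabilities of positive sums. Write $\theta=G/\sum_iG_i$ with independent $G_i\sim\mathrm{Gamma}(\alpha,1)$, and let $\xi,\xi'$ be further independent standard exponentials. For $z\ne0$, put
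\[
Q=\sum_iz_iG_i,\qquad\psi(x)=\Prob(Q+x\xi<0).
\]
For $(x,y)\neq(0,0)$, let $\kappa(x,y)$ be the density of $Q+x\xi+y\xi'$ at zero. The next two lemmas are proved in Appendix~\ref{app:gamma}.

\begin{lemma}\label{lem:id}
The function $\kappa$ is jointly continuous in $(z,x,y)$, and
\begin{gather}
\frac{\partial h}{\partial z_i}=-\frac{\psi(z_i)}K,\qquad \frac{\partial\psi(0)}{\partial z_i}=-\alpha\kappa(0,z_i)\quad(\text{the latter for }z_i\ne0),\label{eq:I0}\\
\psi(x)-\psi(y)=-(x-y)\kappa(x,y),\label{eq:I1}\\
x\kappa(x,x)+\alpha\sum_iz_i\kappa(x,z_i)=0 .\label{eq:I2}
\end{gather}
Terms with a zero coefficient are omitted in \eqref{eq:I2}. In particular, $\psi'(x)=-\kappa(x,x)$ for $x\ne0$.
\end{lemma}

\begin{lemma}\label{lem:merge}
Let $b_2,\dots,b_K\ge0$ have sum $B\in(0,1)$, with $\alpha(1-B)<1$. Then
\[
\Prob\Big(G_1<\sum_{i\ge2}b_iG_i\Big)\ge\Prob(G_1<BG_2).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
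Let $p=p(t)$ and $J(z)=h(z)+p\bar z$. Since $\E\theta z=\bar z$ and $p<1/2$, Jensen's inequality gives $J(z)\ge p|\bar z|$. Also $J(z)>0$ if $\bar z=0$ and $z\ne0$. Hence $J$ attains a minimum $a_*>0$ on $\{\sn z=1\}$. The function $\Psi_*=J-a_*\sn\cdot$ is nonnegative, and it is positive at nonzero constant vectors. Let $z$ be any nonconstant zero of $\Psi_*$. We show that $z$ is a positive multiple of some $e_k-t\one$.

\emph{Step 1: $\bar z>0$.} The gradient of $\Psi_*$ vanishes at $z$. The derivative in the direction $\one$ gives $\psi(0)=\Prob(\theta z<0)=p$. By \eqref{eq:I0}, the coordinate derivatives give $D(z_i)=0$ for all $i$, where
\[
D(x)=\psi(x)-p+\sigma(x-\bar z),\qquad\sigma=\frac{a_*}{(K-1)\sn z}>0 .
\]
We have $\Psi_*(-z)=\Psi_*(z)+(1-2p)\bar z$. If $\bar z\le0$, then $-z$ is also a zero of $\Psi_*$, so $\Prob(\theta z>0)=p$. This contradicts $p<1/2$. Thus $\bar z>0$ and $D(0)<0$, so no coordinate of $z$ is zero. Both signs occur because $0<p<1$.

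\emph{Step 2: a differential equation.} Put $s=\alpha\sum_iz_i>0$. By \eqref{eq:I1}, for $x\ne0$,
\[
\kappa(x,x)=\sigma-D'(x),\qquad \kappa(x,z_i)=\sigma-\frac{D(x)}{x-z_i}\quad(x\ne z_i).
\]
Substituting in \eqref{eq:I2} gives, for $x\notin\{0,z_1,\dots,z_K\}$,
\[
xD'(x)+\alpha D(x)\sum_i\frac{z_i}{x-z_i}=\sigma(x+s).
\]
With $\omega(x)=\prod_i|1-z_i/x|^\alpha$, this reads $(\omega D)'=\sigma(x+s)\omega/x$. Therefore, if $x_1<x_2$ are consecutive distinct coordinate values of the same sign,
\begin{equation}\label{eq:int}
\int_{x_1}^{x_2}\frac{x+s}{x}\,\omega(x)\,dx=0 .
\end{equation}

\emph{Step 3: exactly one coordinate is positive.} The integrand in \eqref{eq:int} is positive for $x>0$, so all positive coordinates share one value $x$. Let $n$ be their number. At this value, \eqref{eq:I2} gives $(n\alpha+1)xD'(x)=\sigma(x+s)$, so $D'(x)>0$. If $z_i=z_j=x$ with $i\ne j$, then \eqref{eq:I0}, \eqref{eq:I1} and the continuity of $\kappa$ give
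\[
\frac{d}{d\epsilon}\Psi_*\big(z+\epsilon(e_i-e_j)\big)=\frac{2\epsilon}{K}\big(\kappa(x,x)-\sigma+o(1)\big)=-\frac{2\epsilon}K\big(D'(x)+o(1)\big).
\]
This contradicts $\Psi_*\ge0$. After scaling and relabeling, we may therefore write
\[
z=(1,-b_2,\dots,-b_K)^T,\qquad b_2\ge\dots\ge b_K>0,\qquad B=\sum_{i\ge2}b_i,\qquad s=\alpha(1-B)>0 .
\]

\emph{Step 4: if the $b_i$ are not all equal, then $s<B/2$.} Let $u=b_2$, and let $v$ be the next smaller value. By \eqref{eq:int}, $s$ is the mean of the density on $(v,u)$ proportional to $\rho(b)=\omega(-b)/b$. Put $c=B-u\ge v$. If $c\ge u$, then $s<u\le B/2$.

Otherwise $b_3=v$. Compare $\rho$ with $\rho_0(b)=(u-b)^\alpha(b-c)_+^\alpha$, which after normalization on $(v,u)$ has mean $(u+c)/2=B/2$. Their ratio is
\[
\frac{\rho_0(b)}{\rho(b)}=\frac{b^{2\alpha+1}}{(1+1/b)^\alpha}\left[\frac{(1-c/b)_+}{\prod_{i\ge3}(1-b_i/b)}\right]^\alpha .
\]
As a function of $y=1/b<1/c$, the bracket has logarithmic derivative
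\[
\sum_{i\ge3}\frac{b_i}{1-b_iy}-\frac{c}{1-cy}\le0,
\]
because $c=\sum_{i\ge3}b_i$. So $\rho_0/\rho$ is nondecreasing in $b$ and not constant. Its covariance with $b$ under the normalized $\rho$ is therefore positive, which says that $B/2>s$.

\emph{Step 5: the $b_i$ are equal.} If they are not, Step 4 gives $\alpha(1-B)<B/2<1$, and hence $B>2\alpha/(2\alpha+1)$. Lemma~\ref{lem:merge} then yields
\[
p=\Prob\Big(G_1<\sum_{i\ge2}b_iG_i\Big)\ge\Prob(G_1<BG_2)>\Prob\Big(G_1<\frac{2\alpha}{2\alpha+1}G_2\Big)=p_\alpha,
\]
contrary to the hypothesis. Thus $z$ is a positive multiple of $e_1-t'\one$ for some $t'$, and $\Prob(\theta z<0)=p$ gives $t'=t$. By symmetry, every $e_k-t\one$ is a zero of $\Psi_*$. Also $a_*=KJ(e_1-t\one)=a(t)$. This proves Assumption 1.

\emph{Step 6: the constants.} The density of $\log(G_1/G_2)$ is symmetric, with maximum $\Gamma(\alpha+\frac12)/(2\sqrt\pi\,\Gamma(\alpha))$. We use the inequality $\Gamma(\alpha+1)/\Gamma(\alpha+\frac12)>\sqrt{\alpha+1/4}$ of \citet{watson}, together with $\log(1+y)\le y/\sqrt{1+y}$ for $y\ge0$. They give
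\[
\frac12-p_\alpha\le\frac{\alpha\log(1+\frac1{2\alpha})}{2\sqrt{\pi(\alpha+\frac14)}}
\le\frac1{4\sqrt\pi}\Big(\alpha+\frac34+\frac1{8\alpha}\Big)^{-1/2}
\le\frac1{4\sqrt\pi}\Big(\frac34+\frac1{\sqrt2}\Big)^{-1/2}<\frac18 .
\]
Finally, $a(t)>(1-Kt)p(t)$, so \eqref{eq:cal} implies $p(t)<1/\nu$. If $\nu\ge8/3$, then $p(t)<3/8<p_\alpha$, and Proposition~\ref{prop:main} applies.
\end{proof}

\noindent\textbf{Remark:} The function $\Psi$ is linear in $(h,a,p)$, so a mixture of $\lambda$-scattered laws is $\lambda$-scattered. Proposition~\ref{prop:main} therefore also covers every finite mixture of symmetric Dirichlet laws, for all $\lambda<1$ close enough to one.

\subsection{Convergence}

We now solve \eqref{eq:mvtm} on observed word frequencies, with $\bar w$ and $E$ computed from the same data.

\begin{proposition}\label{prop:rate}
Fix $\alpha>0$, $\nu\in[8/3,\infty)$ and $\beta$ of rank $K$. There is a constant $C=C(\alpha,\nu,\beta)$ with the following property. Draw $M$ documents of length $N$ from LDA, and let an adversary replace at most $\varepsilon M$ of them by arbitrary word distributions. Take $\mu=2(K-1)\nu/M$ and $\lambda$ as in \eqref{eq:cal}. If $0<\delta<1$ and
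\[
\eta:=\sqrt{\frac{\log(2/\delta)}{M}}+\frac1N+\varepsilon\le\frac1C,
\]
then with probability at least $1-\delta$, problem \eqref{eq:mvtm} has a solution, and every solution satisfies
\[
\min_\Pi\|\widehat\beta-\Pi\beta\|\le C\eta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:rate}. Each document carries noise of size $N^{-1/2}$, yet the bias is only $O(N^{-1})$. The fitted facets pass through the interior of the topic simplex, where the noise moves documents across them in both directions, and these crossings cancel to first order.

\medskip
\noindent\textbf{Remark:} Problem \eqref{eq:mvtm} and the choice of $\mu$ do not involve $\alpha$. Only the final dilation does. Appendix~\ref{app:rate} shows that the same bound holds when $\alpha$ is estimated from the skewness of the fitted proportions.

\section{Performance Comparison}

Our comparisons are analytical. First consider the original estimator, with $\mu=\infty$, on noiseless LDA documents. Since $\Prob(\theta_1<x)=O(x^\alpha)$, there is $c>0$ such that, with probability at least $0.9$, all entries of $\Theta$ exceed $t'=cM^{-1/\alpha}$. Then $Z_{1-Kt'}$ is feasible, so every solution has $|\det Z^{-1}|\le(1-Kt')^{K-1}$. Its error is therefore at least of order $M^{-1/\alpha}$. For the values $\alpha=3$ and $\alpha=5$ simulated by \citet{jang}, this is $M^{-1/3}$ and $M^{-1/5}$, while Proposition~\ref{prop:rate} gives $M^{-1/2}$.

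Among volume-based methods, \citet{chen} obtain the rate $\sqrt{\log(M\vee N)/N}$. The general bound of \citet{barbarino} scales as the square root of the largest perturbation of a document. Both allow general scattered proportions. For symmetric LDA with $M\ge N$, our rate is faster than both, and it also tolerates corrupted documents. The clustering estimator of \citet{vlad} has a bound of order $M^{-1/2}+N^{-1/6}$ in this model, under an assumed positivity condition on a Hessian. The corresponding condition is proved here. Moment methods \citep{anandkumar} are consistent even for fixed $N\ge3$, and we claim no improvement over them.

The last result shows that both a bound on $p(t)$ and symmetry of the prior are needed in Proposition~\ref{prop:dir}. It is proved in Appendix~\ref{app:local}.

\begin{proposition}\label{prop:limits}
\emph{(a)} If \eqref{eq:cal} gives $t>\alpha/(K\alpha+1)$, then $Z_\lambda$ is not a local minimizer of the population objective. For $K=3$ and $\alpha=1$, this condition is $p(t)>7/16$.

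\emph{(b)} If $\theta\sim\Dir(\alpha_1,\dots,\alpha_K)$ with parameters not all equal, then for no $\nu\in(0,\infty)$ is a positively homothetic copy of the topic simplex a stationary point of \eqref{eq:F}.
\end{proposition}

\section{Discussion}

The hinge loss was introduced as an approximation to the enclosure constraint. We have shown that the penalized problem has an exact identifiability theory, which contains the one for the constrained problem. Under symmetric LDA, a weight of order $K/M$ leaves a constant fraction of the documents outside the fitted simplex. This changes only its scale, and it makes the estimator converge at the rate $M^{-1/2}+N^{-1}$.

Several questions remain. Our statements concern global minimizers, and we do not prove that the ADMM iteration of \citet{jang} reaches one. We have not tracked how the constant in Proposition~\ref{prop:rate} depends on $K$ and $V$. The best universal fraction in Proposition~\ref{prop:dir} lies between $3/8$ and $7/16$. For asymmetric priors, Proposition~\ref{prop:limits} shows that a correction other than a dilation is required.

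\appendix

\section{Signed Sums of Gamma Variables}\label{app:gamma}

\subsection{Proof of Lemma~\ref{lem:id}}

For $x\ne0$, let $q_x$ be the density of $x\xi$. It is bounded and has a single jump. The density of $Q+x\xi+y\xi'$ at $r$ is $\E q_x(r-Q-y\xi')$. Since $Q$ has no atoms, dominated convergence makes this jointly continuous in $(r,z,x,y)$. The case $y\ne0$ is symmetric.

We have $\partial h/\partial z_i=-\E[\theta_i;\theta z<0]$. Weighting the Dirichlet law by $K\theta_i$ raises its $i$th parameter by one, which amounts to replacing $G_i$ by $G_i+\xi$. This gives the first part of \eqref{eq:I0}.

Let $X\sim\mathrm{Gamma}(d,1)$ and $c\neq0$. Direct differentiation shows that $\partial_c\Prob(cX<r)$ is $-d$ times the density of $c(X+\xi)$ at $r$. This density is bounded, so we may average over an independent $r$. This gives the second part of \eqref{eq:I0}. It also shows that the derivatives of $\Prob(Q+x\xi<0)$ in its nonzero coefficients are $-\alpha\kappa(x,z_i)$ and $-\kappa(x,x)$. The probability is unchanged when all coefficients are multiplied by a positive number, so Euler's identity gives \eqref{eq:I2}.

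For any atomless $R$ independent of $\xi$ and any $y\ne0$, conditioning on $R$ gives
\[
\Prob(R<0)-\Prob(R+y\xi<0)=y\,\E q_y(-R).
\]
With $P=\Prob(Q+x\xi+y\xi'<0)$, we obtain $\psi(x)-P=y\kappa(x,y)$ and $\psi(y)-P=x\kappa(x,y)$. Subtracting gives \eqref{eq:I1}. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}

Take $z=(1,-b_2,\dots,-b_K)^T$, and choose the $b_i\ge0$ with sum $B$ to minimize the continuous function $\psi(0)$. It suffices to show that only one $b_i$ is nonzero. Suppose that at least two are.

By \eqref{eq:I0} and stationarity, $\kappa(0,-b_i)$ has a common value $\tau$ over the nonzero $b_i$. We have $\tau>0$ because $\Prob(Q>0)>0$. Identity \eqref{eq:I2} at $x=0$ gives $\kappa(0,1)=B\tau$. By \eqref{eq:I1}, the function
\[
D_0(x)=\psi(x)-\psi(0)+\tau x
\]
vanishes at every negative coordinate of $z$, and $\psi(1)=\psi(0)-B\tau$.

Let $-b<0$ be any zero of $D_0$, and let $n\ge0$ be the number of coordinates equal to it. By \eqref{eq:I1}, $\kappa(-b,z_i)=\tau$ for every negative $z_i\ne-b$, and
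\[
\kappa(-b,-b)=\tau-D_0'(-b),\qquad\kappa(-b,1)=\frac{\tau(b+B)}{1+b}.
\]
Hence \eqref{eq:I2} at $x=-b$ becomes
\[
(n\alpha+1)D_0'(-b)=\tau\Big(1-\frac{\alpha(1-B)}{1+b}\Big)>0 .
\]
A continuously differentiable function on $(-\infty,0)$ with positive derivative at each zero has at most one zero. So all nonzero $b_i$ equal one value $b$.

Replace two of the coordinates $-b$ by $-b+\epsilon$ and $-b-\epsilon$. The $y$-derivative of $\kappa(0,y)=(\psi(0)-\psi(y))/y$ is jointly continuous in $(z,y)$ for $y<0$. At the minimizer and $y=-b$, it equals $D_0'(-b)/b$. By \eqref{eq:I0},
\[
\frac{d\psi(0)}{d\epsilon}=-2\alpha\epsilon\Big(\frac{D_0'(-b)}b+o(1)\Big)<0
\]
for small $\epsilon>0$. This contradicts minimality. \qed

\section{Local Analysis}\label{app:local}

Write $\theta=(\theta_1,(1-\theta_1)\zeta)$, where $\zeta$ is symmetric Dirichlet on $K-1$ coordinates and is independent of $\theta_1$.

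\begin{lemma}\label{lem:hess}
Let $0<t<1/K$, and define $\Psi$ with the constants $a(t)$ and $p(t)$. For $m\in\R$ and $v$ orthogonal to $e_1$ and $\one$, as $(m,v)\to0$,
\[
\Psi(e_1-t\one+m\one+v)=\frac{g(t)}2\big(m^2+\chi(t)\|v\|^2\big)+o(m^2+\|v\|^2),
\]
where
\[
\chi(t)=\frac{1-t}{K-1}\Big(\frac{1-t}{(K-1)\alpha+1}-\frac t\alpha\Big)
\]
has the sign of $\alpha/(K\alpha+1)-t$.
\end{lemma}

\begin{proof}
Let $z$ be the argument of $\Psi$. The variable $Y=\zeta(v_2,\dots,v_K)^T$ is bounded by $\|v\|$. It has mean zero and variance $\|v\|^2/\{(K-1)((K-1)\alpha+1)\}$. Put $H(x)=\E(x-\theta_1)_+$, so that $H'(t)=p(t)$ and $H''=g$. Taylor's theorem gives
\begin{align*}
h(z)&=\E\Big[(1-Y)\,H\Big(t-\frac{m+(1-t)Y}{1-Y}\Big)\Big]\\
&=H(t)-p(t)m+\frac{g(t)}2\big(m^2+(1-t)^2\,\E Y^2\big)+o(m^2+\|v\|^2).
\end{align*}
Also $\bar z=1/K-t+m$ and $\sn z=1/K+\|v\|^2/(2(K-1))+o(\|v\|^2)$. The constant and linear terms cancel in $\Psi$. Substituting $a(t)=t(1-t)g(t)/\alpha$ gives the quadratic term.
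\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

(a) Since $K\ge3$, there is a nonzero skew-symmetric $S$ with $S\one=0$. Along the feasible curve $e^{\epsilon S}Z_\lambda$, only the last term of \eqref{eq:split} changes. Each $Se_k$ is orthogonal to $e_k$ and $\one$. By Lemma~\ref{lem:hess} and the homogeneity of $\Psi$,
\[
F(e^{\epsilon S}Z_\lambda)-F(Z_\lambda)=\frac{(K-1)\nu g(t)\chi(t)}{2\lambda}\|S\|^2\epsilon^2+o(\epsilon^2),
\]
which is negative for small $\epsilon\ne0$. For $K=3$ and $\alpha=1$, the threshold is $t=1/4$, and $p(1/4)=7/16$.

(b) A positively homothetic copy corresponds, after relabeling, to columns $Ze_k=(e_k-t_k\one)/\lambda$ with $\lambda=1-\sum_kt_k>0$. Row $k$ of $Z^{-1}$ is $\lambda e_k^T+(t_1,\dots,t_K)$. Stationarity under $Z\one=\one$ therefore means that
\[
\lambda e_k^T+(K-1)\nu\,\E[\theta;\theta_k<t_k]
\]
does not depend on $k$. Summing coordinates shows that $\Prob(\theta_k<t_k)$ has a common value $p$. If $p\in\{0,1\}$, the expectation does not depend on $k$, which contradicts $\lambda>0$. So $0<p<1$.

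Put $X_k=(1-\theta_k)/\E(1-\theta_k)$ and $d_k=\E[X_k;\theta_k<t_k]$. For $j\ne k$, the ratio $\theta_j/(1-\theta_k)$ is independent of $\theta_k$, so $\E[\theta_j;\theta_k<t_k]=d_k\E\theta_j$. As $K\ge3$, stationarity makes all $d_k$ equal.

Now $d_k$ is the maximum of $\E[X_k;A]$ over events of probability $p$, and only an upper level set of $X_k$ attains it. Choose $\alpha_k>\alpha_l$. By the product formula for beta variables, $X_k$ has the law of $X_lU$, where $U$ is an independent $\mathrm{Beta}(\sum_{j\ne k}\alpha_j,\,\alpha_k-\alpha_l)$ variable scaled to have mean one. The event $A=\{\theta_l<t_l\}$ has probability $p$ and gives $\E[X_lU;A]=d_l$. It is not an upper level set of $X_lU$, even up to null sets, because $U$ can be arbitrarily small. Hence $d_k>d_l$, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

The constants $c,C>0$ below depend only on $(\alpha,\nu,\beta)$, and $\eta$ is taken sufficiently small.

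\emph{Step 1: quadratic growth.} Since $p(t)<p_\alpha$, there is $t'\in(t,1/K)$ with $p(t')\le p_\alpha$. Proposition~\ref{prop:dir} and Lemma~\ref{lem:hess} give $\chi(t')\ge0$, and hence $\chi(t)>0$. By homogeneity, Lemma~\ref{lem:hess} and \eqref{eq:gap}, all feasible $Z$ near $Z_\lambda$ satisfy
\begin{equation}\label{eq:growth}
F(Z)-F(Z_\lambda)\ge c\sum_k\operatorname{dist}(Ze_k,\R Z_\lambda e_k)^2\ge c'\|Z-Z_\lambda\|^2
\end{equation}
for some $c'>0$. For the second inequality, note that the sum is a quadratic form in $Z-Z_\lambda$. It vanishes only when $Z-Z_\lambda=Z_\lambda\Lambda$ with $\Lambda$ diagonal, and then $(Z-Z_\lambda)\one=0$ forces $\Lambda=0$.

\emph{Step 2: concentration.} Let $w$ be an uncorrupted document. For $y\in\R^V$, define
\[
\widehat s(y)=\frac1M\sum_jw^{(j)}\ind\{w^{(j)}y<0\},\qquad s_N(y)=\E[w;\,wy<0],\qquad s_\infty(y)=\E[\theta\beta;\,\theta\beta y<0].
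\]
For each word $v$, the functions $w\mapsto w_v\ind\{wy<0\}$ form a bounded VC-subgraph class. The expected uniform deviation of empirical means over such a class is $O(M^{-1/2})$ \citep[Theorems 2.6.7 and 2.14.1]{vdv}. The moments of $w$ up to order three differ from those of $\theta\beta$ by $O(1/N)$. Corruption changes each of these empirical averages by at most $\varepsilon$. By the bounded differences inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\sup_y\|\widehat s(y)-s_N(y)\|\le C\eta,
\end{equation}
and all sample moments up to order three are within $C\eta$ of those of $\theta\beta$. We work on this event.

\emph{Step 3: change of variables.} The covariance matrix of $\theta\beta$ has rank $K-1$, and its range is the direction space of the topic simplex. By the Davis--Kahan theorem, $EE^T$ is within $C\eta$ of the projector onto that space. Therefore
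\begin{equation}\label{eq:proj}
\widetilde\beta\,[E,\bar w^T]^T=\one\bar w+(\beta-\one\bar w)EE^T=\beta+O(\eta).
\end{equation}
Since $\beta$ has rank $K$, this also shows that $\|\widetilde\beta^{-1}\|\le C$. Every word distribution satisfies $\widetilde w=wT$, where $T=[(I-\one\bar w)E,\one]$. Put $A=T\widetilde\beta^{-1}$, so that $\beta A=I$ and $\|A\|\le C$. With $Z=\widetilde\beta\gamma$, problem \eqref{eq:mvtm} is the minimization over $Z\one=\one$ of
\[
\widehat F(Z)=-\log|\det Z|+(K-1)\nu\sum_k\widehat h(Ze_k),\qquad\widehat h(z)=\frac1M\sum_j(w^{(j)}Az)_- .
\]
The convex functions $\widehat h$ and $h$ have subgradients $-\widehat s(Az)A$ and $-s_\infty(Az)A$ at $z$.

\emph{Step 4: localization.} We have $\widehat h(z)=-\widehat s(Az)Az$ and $\E|(w-\theta\beta)y|\le\|y\|/\sqrt N$ for all $y$. So \eqref{eq:conc} gives $|\widehat F(Z)-F(Z)|\le C\sqrt\eta\,\|Z\|$ for invertible $Z$. Moreover,
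\[
\sum_kh(Ze_k)=\frac12\Big(\sum_k\E|\theta Ze_k|-1\Big)\ge c\|Z\|-\frac12,
\]
because $z\mapsto\E|\theta z|$ is a norm. Thus the feasible matrices with $\widehat F(Z)\le\widehat F(Z_\lambda)$ lie in a fixed compact set of invertible matrices. A minimizer $\widehat Z$ exists, and every minimizer has $F(\widehat Z)\le F(Z_\lambda)+C\sqrt\eta$. By Proposition~\ref{prop:dir} and compactness, after permuting its columns, $\widehat Z$ lies in any prescribed neighborhood of $Z_\lambda$ once $\eta$ is small.

\emph{Step 5: the bias.} We claim that
\begin{equation}\label{eq:bias}
\|s_N(y)-s_\infty(y)\|\le C/N
\end{equation}
uniformly over bounded $y$ for which $z=\beta y$ is close enough to a column of $Z_\lambda$. It suffices to treat the first column. Condition on $\zeta$ as in Appendix~\ref{app:local}. All bounds below are uniform in $\zeta$ and $y$.

The variable $m=\theta z$ is an affine function of $\theta_1$, with slope near $1/\lambda$ and root near $t$. So there is a constant $m_0>0$ such that, for $|m|\le m_0$, the coordinate $\theta_1$ stays in a compact subinterval of $(0,1)$ and $z_1-m\ge c$. Give word $v$ the score $y_v$. Given $\theta$, the score of one word has mean $m$, and we call its variance $\tau(m)^2$. Conditioning on the topic of the word gives $\tau(m)^2\ge\theta_1(z_1-m)^2\ge c$ on $[-m_0,m_0]$. Fix $v$, and let $\varphi(m)$ be $(\theta\beta)_v$ times the conditional density of $m$. Both $\tau$ and $\varphi$ are bounded and Lipschitz on this interval.

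Let $S_n$ be the total score of $n=N-1$ words. Exchangeability of the words gives
\[
\E\big[w_v\ind\{wy<0\}\mid\theta\big]=(\theta\beta)_v\,\pi(m),\qquad\pi(m)=\Prob(S_n<-y_v\mid\theta).
\]
For $|m|>m_0$, Chebyshev's inequality gives $\pi(m)=\ind\{m<0\}+O(1/n)$.

For $|m|\le m_0$, we use the nonuniform Berry--Esseen bound of \citet{nagaev}. It states that the distribution function of a standardized sum of $n$ i.i.d.\ variables differs at $x$ from the normal distribution function $\Phi(x)$ by at most $C_0\rho_3n^{-1/2}(1+|x|)^{-3}$. Here $C_0$ is absolute and $\rho_3$ is the standardized third absolute moment. Apply it at
\[
x=-\frac{nm+y_v}{\tau(m)\sqrt n}=-\frac{\sqrt n\,m}{\tau(0)}+O\Big(\frac{1+nm^2}{\sqrt n}\Big).
\]
Between $x$ and $-\sqrt n\,m/\tau(0)$, the normal density is at most $Ce^{-cnm^2}$. Hence
\[
\pi(m)=\Phi\Big(-\frac{\sqrt n\,m}{\tau(0)}\Big)+O\big(n^{-1/2}(1+\sqrt n|m|)^{-3}\big).
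\]
The remainder integrates to $O(1/n)$. The function $\Phi(-\sqrt n\,m/\tau(0))-\ind\{m<0\}$ is odd for $m\ne0$ and is bounded by $e^{-cnm^2}$ in absolute value. Its integral over $[-m_0,m_0]$ against $\varphi(m)=\varphi(0)+O(|m|)$ is therefore $O(1/n)$ as well. Averaging over $\zeta$ proves \eqref{eq:bias}.

\emph{Step 6: conclusion.} By \eqref{eq:conc} and \eqref{eq:bias}, the subgradients in Step 3 differ by at most $C\eta$ near each column of $Z_\lambda$. Integrating along segments shows that $\widehat F-F$ is $C\eta$-Lipschitz on a fixed ball around $Z_\lambda$. By Step 4, \eqref{eq:growth} and $\widehat F(\widehat Z)\le\widehat F(Z_\lambda)$,
\[
c'\|\widehat Z-Z_\lambda\|^2\le F(\widehat Z)-F(Z_\lambda)\le C\eta\|\widehat Z-Z_\lambda\| .
\]
Thus $\widehat Z=Z_\lambda+O(\eta)$. By \eqref{eq:proj}, $\widehat\beta=Z_\lambda\widehat Z^{-1}(\beta+O(\eta))=\beta+O(\eta)$, up to the permutation made in Step 4. \qed

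\medskip
\emph{Unknown $\alpha$.} The skewness of $\theta_1$ is
\[
\frac{2(K-2)\sqrt{K\alpha+1}}{(K\alpha+2)\sqrt{K-1}},
\]
which has a strictly negative derivative in $\alpha>0$. Skewness is invariant under increasing affine maps. By the moment bounds of Step 2 and $\widehat Z=Z_\lambda+O(\eta)$, the sample skewness of any column of $\widetilde W\widehat\gamma=WA\widehat Z$ is within $C\eta$ of this value. Inverting gives an estimate $\widehat\alpha=\alpha+O(\eta)$. By the implicit function theorem, the solution $\lambda$ of \eqref{eq:cal} is smooth in $\alpha$. Using $\widehat\alpha$ in \eqref{eq:cal} therefore changes $\widehat\beta$ by $O(\eta)$.

\end{document}
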